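# How far can quantum conditioning obey the AGM axioms? A lower bound for Accept-Desirability models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coussement, De Cooman and De Vos have shown that conditioning an Accept-Desirability model can violate two of the AGM axioms for belief revision. We determine which quantum beliefs escape this failure. Our events are theirs, namely finite sets of mutually orthogonal subspaces, and axioms involving the meet of two events are imposed whenever that meet exists. We consider *tame* models, in which every desirable measurement has a positive upper prevision.

In finite dimension $n\ge3$, a credal set has a tame model obeying the axioms if and only if it is unitarily invariant, or consists of one state mixed with an interval of amounts of white noise. If its distance from these two families is $d$, then conditioning on consistent events of probability one produces a worst-case price loss of at least $d^2/(3600n^4)$, where the axioms allow none. The exponent $2$ is optimal, and the classification fails without tameness or for $n=2$. By contrast, every classical coherent lower prevision has a tame model that obeys the axioms.

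## 1. Introduction

The axioms of Alchourrón, Gärdenfors and Makinson (AGM) [2] ask that no beliefs be given up when new information is consistent with them. De Cooman [7] carried these axioms over to abstract belief models. Coussement, De Cooman and De Vos [6] then tested them on a conditioning rule for Accept-Desirability models [11] that covers both classical and quantum probability [4, 8]. They found that two axioms, BR4 and BR8, can fail, and linked this to dilation. They also proposed two classes of models, propositional and full previsional, on which all axioms should hold.

Both classes are classical, as are the counterexamples. How large can a quantum class be, and how badly must the axioms fail outside it? We answer both questions for tame models.

The closest earlier work besides [6] is its precursor [5]. There the axioms hold for a different background model, under which only the unit event is ever consistent with the initial beliefs. The classical difference between conditioning a set of probabilities and expanding it is discussed by Grove and Halpern [9]. On the matrix side, it is well known that for a spectral convex set, the projection onto the diagonal equals the diagonal section; see [13, Lemma 2.1]. This is the idea behind the easy direction of our classification, and our lower bound is a quantitative converse.

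The proof uses two older ideas. One is that slowly changing measurements drag a state along with them, which goes back to von Neumann [14] and to Aharonov and Vardi [1]. The other is a connectedness argument of the kind used by Atiyah [3].

Sections 2 to 4 recall the framework and show that, classically, the axioms don't restrict lower previsions at all. We also note there that the claim in [6] about full previsional models needs correcting. Section 5 contains the lower bound, the classification, and examples showing their sharpness. Section 6 treats qubits, and Section 7 looks at BR4 on its own for open models. The proofs are in the Appendix.

## 2. Accept-Desirability models

An agent, You, is uncertain about a quantum system with state space $\mathbb C^n$, $n\ge2$. Your options are the *measurements*, the elements of the real space $\mathscr H$ of Hermitian operators. We write $\mathscr H_{\ge0}$ and $\mathscr H_{>0}$ for the positive semidefinite and positive definite ones, and $\mathbf 1$ for the identity. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

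An *AD-model* is a pair $M=(A,D)$ of convex cones, containing Your acceptable and desirable measurements, such that
$$\mathscr H_{\ge0}\subseteq A,\qquad \mathscr H_{>0}\subseteq D\subseteq A,\qquad 0\notin D,\qquad A+D\subseteq D.$$

A *credal set* $K$ is a non-empty compact convex set of density operators, or *states*. Its relative interior is $\operatorname{ri}K$, and its lower and upper previsions are
$$\underline P_K(a)=\min_{\rho\in K}\operatorname{Tr}(\rho a),\qquad \overline P_K(a)=\max_{\rho\in K}\operatorname{Tr}(\rho a).$$
The credal set $K$ *of* $M$ consists of the states $\rho$ with $\operatorname{Tr}(\rho a)\ge0$ for all $a\in A$. By separation, $\underline P_K(a)$ is Your supremum buying price $\underline P_M(a)=\sup\{\alpha: a-\alpha\mathbf 1\in A\}$.

**Definition 1.** An AD-model with credal set $K$ is *tame* if $\overline P_K(a)>0$ for all $a\in D$. It is *open* if $D=\{a:\underline P_K(a)>0\}$.

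Tameness says that You won't sell a desirable measurement for an arbitrarily small price. Open models are tame, and the models in the special cases and counterexamples of [6] are all open. If $K$ has non-empty interior in the set of states, then *every* AD-model with credal set $K$ is tame, since no non-zero measurement has expectation zero throughout $K$.

Each credal set $K$ has a tame *canonical model* $M_K=(A_K,D_K)$, with
$$A_K=\{a:\underline P_K(a)\ge0\},\qquad D_K=\{a\in A_K:\overline P_K(a)>0\}.$$

*Classical probability.* The same definitions apply to gambles on any possibility space. The non-negative gambles replace $\mathscr H_{\ge0}$, and those with positive infimum replace $\mathscr H_{>0}$.

## 3. Events

As in [6, Section 3], an *event* $e$ is a finite set of mutually orthogonal subspaces. If these have projectors $P_1,\dots,P_m$, we identify $e$ with its calling-off operation
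$$e(a)=\sum_{k=1}^mP_kaP_k.$$
This is an orthogonal projection of $\mathscr H$ for the inner product $\operatorname{Tr}(ab)$. Its kernel is $I_e$, and we put $P_e=e(\mathbf 1)$. We exclude the null event, so $P_e\ne0$. The *unit event* is $\{\mathbb C^n\}$.

We write $f\sqsubseteq e$ if $fe=ef=f$, or equivalently $I_e\subseteq I_f$. In that case $P_f=e(P_f)\le P_e$.

We call $e$ *exhaustive* if $P_e=\mathbf 1$. Such an event has probability one in every state, and describes a projective measurement whose outcome You haven't seen. It acts as the average of the conjugations by the unitaries $\sum_k\pm P_k$.

The meet $e_1\sqcap e_2$ is defined in [6] as the event with kernel $I_{e_1}+I_{e_2}$. Contrary to what is stated there, it needn't exist. For two mutually unbiased qubit bases, this sum is the space of traceless operators, which isn't the kernel of any event. We therefore impose axioms about meets only when the meet exists. Our lower bound uses only pairs $f\sqsubseteq e$, whose meet is $f$.

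*Classical probability* (continued). Events are non-empty sets $E$, and calling off is multiplication by the indicator $\mathbb I_E$.

## 4. Conditioning as belief change

An event $e$ is *consistent* with $M=(A,D)$ if $D\cap I_e=\emptyset$. The *expansion* is then $\mathrm E(M|e)=(A+I_e,D+I_e)$. Otherwise the expansion is the contradictory belief state. The *revision* operator of [6] is
$$
\mathrm R(M|e)=
\begin{cases}
\big(e^{-1}A,\ e^{-1}D\cup(e^{-1}A+\mathscr H_{>0})\big)&\text{if }0\notin e^{-1}A+\mathscr H_{>0},\\
(\mathscr H_{\ge0}+I_e,\ \mathscr H_{>0}+I_e)&\text{otherwise.}
\end{cases}
$$
If $P_e\in D$, then $e(\mathscr H_{>0})\subseteq D$, and this reduces to
$$\mathrm R(M|e)=(e^{-1}A,e^{-1}D).\tag{1}$$

**Definition 2.** An AD-model $M$ *obeys AGM* if
$$\mathrm E(\mathrm R(M|e)|f)=\mathrm R(M|f)\quad\text{for all $f\sqsubseteq e$ with $f$ consistent with }\mathrm R(M|e).\tag{2}$$

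This is equivalent to the axioms of [6] holding at $M$. Indeed, BR1, BR2 and BR5 hold by construction, and BR6 is set aside in [6]. Both cones of $\mathrm R(M|e_1)$ are invariant under adding $I_{e_1}$, so expanding it by $e_2$ is the same as expanding it by $e_1\sqcap e_2$. Hence BR7 and BR8 are the inclusions $\supseteq$ and $\subseteq$ in (2). Taking the unit event for $e$ gives BR3 and BR4.

Classically, these axioms are compatible with any prices.

**Proposition 3.** *In classical probability, the canonical model of every coherent lower prevision obeys AGM.*

The mechanism is that of [5, Proposition 5.1]: an event that excludes anything of positive upper probability is inconsistent with the model. In particular, a lower prevision that dilates can still have a tame model that obeys AGM.

The choice of model does matter, however, even for precise probabilities.

*Counterexample for* [6, Proposition 23], which asserts all axioms for full previsional models. On $\{1,2,3\}$, let $P(\cdot|B)$ be the point mass at $1$ if $1\in B$, and uniform on $B$ otherwise. The acceptable gambles are generated by the non-negative ones and the gambles $\mathbb I_B(g-P(g|B)+\epsilon)$ with $\epsilon>0$. Every non-zero generator $g$, and hence every non-zero acceptable gamble, satisfies either $g(1)>0$, or $g(1)=0<g(2)+g(3)$.

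Every desirable gamble has $g(1)>0$, so $E=\{1,2\}$ is consistent with the model. The gamble $(0,-1,2)$ is a generator, with $B=\{2,3\}$ and $\epsilon=1/2$, so expansion keeps it. Revision drops it, because $(0,-1,0)$ isn't acceptable. So BR4 fails. The slip is in the proof of [6, Proposition 21], which overlooks the zero values of a called-off gamble on $E\setminus B$.

## 5. The limits of AGM for quantum conditioning

### 5.1. Measuring the failure

**Definition 4.** A credal set $K$ is *isotropic* if $UKU^*=K$ for all unitaries $U$. It is *radial* if, for some state $\rho$ and some $t_0\in[0,1]$,
$$K=\{t\rho+(1-t)\mathbf 1/n:\ t_0\le t\le1\}.$$

Isotropic beliefs may say something about the eigenvalues of the density operator, but nothing about its eigenvectors. Radial beliefs fix it up to an amount of white noise, and include all precise beliefs. We measure the distance from these two families in prices:
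$$\operatorname{dist}(K)=\min_{K'\text{ isotropic or radial}}\ \max_{\|a\|\le1}\big|\underline P_K(a)-\underline P_{K'}(a)\big|.$$
The inner maximum is the Hausdorff distance in trace norm. Both families are compact for it, so the minimum is attained.

Call a pair $(e,f)$ of exhaustive events *admissible* for $K$ if $f\sqsubseteq e$ and $f(\rho)=e(\rho)$ for some $\rho\in\operatorname{ri}K$. Define
$$\operatorname{loss}(K)=\sup\big\{\underline P_K(e(a))-\underline P_K(f(a)):\ (e,f)\text{ admissible},\ \|a\|\le1\big\}.$$
This is a drop in buying price that BR8 forbids.

**Proposition 5.** *Let $K$ be a credal set. For each exhaustive $e$, let $N_e$ be a tame AD-model with credal set $e(K)$. If $(e,f)$ is admissible, then $f$ is consistent with $N_e$, and*
$$\underline P_{\mathrm E(N_e|f)}(a)-\underline P_{N_f}(a)\ \ge\ \underline P_K(e(a))-\underline P_K(f(a))\quad\text{for all }a\in\mathscr H.$$
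*This applies to $N_e=\mathrm R(M|e)$ for every tame $M$ with credal set $K$. So if such an $M$ obeys AGM, then $\operatorname{loss}(K)=0$.*

### 5.2. The lower bound and the classification

**Theorem 6.** *If $n\ge3$, then every credal set $K$ satisfies*
$$\operatorname{loss}(K)\ \ge\ \frac{\operatorname{dist}(K)^2}{3600\,n^4}.$$

Only events of probability one are involved, so no different treatment of probability zero can remove this loss. By Proposition 5, the bound applies to any revision operator that, on exhaustive events, returns tame models with the Lüders credal set $e(K)$.

The two exceptional families do obey the axioms, for all events.

**Theorem 7.** *Let $n\ge3$. For a credal set $K$, the following are equivalent:*

1. *some tame AD-model with credal set $K$ obeys AGM;*
2. *$\operatorname{loss}(K)=0$;*
3. *$K$ is isotropic or radial;*
4. *the canonical model $M_K$ obeys AGM.*

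For example, the quantum counterpart of a proposition is the set of all states supported on a subspace $W$. If $1<\dim W<n$, no tame model with this credal set obeys AGM. So the propositional special case of [6] doesn't carry over.

For credal sets with non-empty interior, tameness is automatic. Thus, for $n\ge3$, $\rho\ne\mathbf 1/n$ and $0<\epsilon<1$, *no* AD-model whose credal set is the contamination neighbourhood $\{(1-\epsilon)\rho+\epsilon\sigma:\sigma\text{ a state}\}$ obeys AGM.

### 5.3. Sharpness

In each fixed dimension, the exponent in Theorem 6 is the best possible.

**Proposition 8.** *For $n\ge3$ and $0<d\le1/(2n)$, there is a credal set $K$ with $\operatorname{dist}(K)=d$ and $\operatorname{loss}(K)\le\frac12n^{3/2}d^2$.*

Nor can tameness be left out of Theorem 7, since most segments are neither isotropic nor radial.

**Proposition 9.** *Every segment $[\rho_1,\rho_2]$ of states with $\rho_1$ positive definite is the credal set of an AD-model, not necessarily tame, that obeys AGM.*

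## 6. Special case: qubits

As in Gleason's theorem, dimension two is exceptional. Here a third family appears.

**Proposition 10.** *Let $n=2$. A credal set has a tame model that obeys AGM if and only if its set of Bloch vectors is one of the following:*

1. *a ball centred at the origin;*
2. *a segment, possibly a point, of a ray from the origin;*
3. *the intersection of a ball centred at the origin with a closed convex cone in which all inner products are non-negative.*

An octant of the Bloch ball is of the third type. So Theorems 6 and 7 both fail for $n=2$.

## 7. Special case: open AD-models

One might hope to save most models by keeping BR4 and giving up BR8. For open models, BR4 alone is already very restrictive.

**Theorem 11.** *Let $n\ge2$. A credal set $K$ has an open model satisfying BR4 for all exhaustive events if and only if there is an orthogonal decomposition $\mathbb C^n=X_1\oplus\dots\oplus X_m$ such that:*

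1. *every $\rho\in K$ is block diagonal, and distinct blocks of $\rho$ share no eigenvalue;*
2. *$K$ is invariant under conjugation by all block-diagonal unitaries.*

In particular, such a $K$ must be isotropic if it has non-empty interior.

## 8. Conclusion

For tame models, the AGM axioms leave classical lower previsions unrestricted. In quantum dimension $n\ge3$, they leave only isotropic and radial beliefs, and the price loss outside these families is at least quadratic in the distance from them.

This depends on allowing events made of several subspaces, as [6] and [8] do. With single subspaces only, any model whose credal set consists of positive definite states obeys (2) vacuously, since $P_e-P_f$ is desirable whenever $f\sqsubseteq e$ and $f\neq e$. We haven't determined the optimal dependence on $n$ in Theorem 6.

## Appendix A. Proofs and counterexamples

We use three standard facts of finite-dimensional convexity.

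- Linear maps commute with taking relative interiors of convex sets [12, Theorem 6.6].
- A linear functional that is non-negative on a convex set, and positive somewhere on it, is positive on its relative interior.
- If a subspace misses the relative interior of a non-empty convex set $C$, then some linear functional vanishes on the subspace, is non-negative on $C$, and is positive somewhere on $C$ [12, Theorem 11.3]. We call this *proper separation*.

### A.1. For Section 4

**Proof of Proposition 3.** Let $M$ be the canonical model, and let $F\subseteq E$ be consistent with $\mathrm R(M|E)$.

If $\overline P(\mathbb I_E)=0$, then $-\mathbb I_E$ and $-\mathbb I_F$ are acceptable. Both revisions are then given by the second case in the definition of $\mathrm R$, and (2) follows from $I_E\subseteq I_F$.

Otherwise $\mathbb I_E$ is desirable and (1) applies. Since $\mathbb I_{E\setminus F}\in I_F$, consistency forces $\overline P(\mathbb I_{E\setminus F})=0$. So $\mathbb I_Eg$ and $\mathbb I_Fg$ have the same lower and upper previsions for every gamble $g$. Hence $\mathrm R(M|E)=\mathrm R(M|F)$, and expansion by $F$ leaves this model unchanged. ∎

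### A.2. For Section 5

**Proof of Proposition 5.** Take $\rho\in\operatorname{ri}K$ with $f(\rho)=e(\rho)$. Then $e(\rho)\in\operatorname{ri}e(K)$, so by tameness $\operatorname{Tr}(e(\rho)a)>0$ for every $a$ that is desirable in $N_e$. For $a\in I_f$, however, $\operatorname{Tr}(e(\rho)a)=\operatorname{Tr}(\rho f(a))=0$. So $f$ is consistent with $N_e$.

The expansion includes $N_e$, so its buying price for $a$ is at least $\underline P_{N_e}(a)=\underline P_K(e(a))$. This gives the inequality.

For exhaustive $e$, Equation (1) shows that $\mathrm R(M|e)$ has lower prevision $\underline P_K\circ e$. So it has credal set $e(K)$, and it is tame if $M$ is. ∎

**Notation for planes.** Fix a credal set $K$ and a number $\delta\ge\operatorname{loss}(K)$. Write $h=\overline P_K$, which is $1$-Lipschitz for the operator norm, and $a_{uv}=u^*av$.

A *plane* is a two-dimensional subspace $W\subseteq\mathbb C^n$. Let $S_W$ be the three-dimensional space of traceless Hermitian operators supported on $W$. We give it the inner product $\langle x,y\rangle=\frac12\operatorname{Tr}(xy)$, with norm $|x|=\|x\|$. Its unit vectors are the operators $uu^*-vv^*$, where $(u,v)$ is an orthonormal basis of $W$.

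Define the linear map $\beta_W\colon\mathscr H\to S_W$ by $\langle\beta_W(a),y\rangle=\operatorname{Tr}(ay)$ for all $y\in S_W$. In any orthonormal basis $(u,v)$ of $W$,
$$|\beta_W(a)|^2=(a_{uu}-a_{vv})^2+4|a_{uv}|^2.\tag{3}$$
Put $T_W=\beta_W(K)$ and $r_W=\max_{z\in T_W}|z|$. The support function of $T_W$ is the restriction of $h$ to $S_W$. Call $W$ *central* if $0\in\operatorname{ri}T_W$.

Suppose that $x=uu^*-vv^*$ and that the line $\mathbb Rx$ meets $\operatorname{ri}T_W$. Then $\rho_{uv}=0$ for some $\rho\in\operatorname{ri}K$. So the events $e=\{W,W^\perp\}$ and $f=\{\mathbb Cu,\mathbb Cv,W^\perp\}$ form an admissible pair. It follows that
$$h\big(c+\alpha\langle x,y\rangle x\big)\le h(c+\alpha y)+\delta\|c+\alpha y\|\tag{4}$$
for all $y\in S_W$, all real $\alpha$, and all $c\in\mathscr H$ that have $W$ inside an eigenspace. Indeed, $e$ fixes $c+\alpha y$, and $f$ maps it to $c+\alpha\langle x,y\rangle x$.

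By continuity, (4) also holds for limits of such $x$. We call all these unit vectors *good*. Taking $c=0$ and $\alpha=1$ gives
$$\langle x,y\rangle h(x)\le h(y)+\delta\quad\text{for good $x$ and unit $y$ with }\langle x,y\rangle\ge0.\tag{5}$$

**Proof of Theorem 6.** It suffices to show that $\operatorname{dist}(K)\le60n^2\sqrt\delta$ for all $\delta>\operatorname{loss}(K)$. Since $\operatorname{dist}(K)\le2$, we may assume that $0<\delta\le1/400$. We use Lemmas 12 to 14 below.

*Step 1: either all planes with $r_W>36\delta$ are central, or none is.*

Let $\Omega=\{W:r_W>12\delta\}$, and let $\varphi(W)$ be the minimum of $h$ on the unit sphere of $S_W$. Both $r_W$ and $\varphi(W)$ are continuous in $W$. By Lemma 12, the central planes in $\Omega$ satisfy $\varphi(W)\ge r_W/4-3\delta>0$. By separation, the other planes satisfy $\varphi(W)\le0$. Both types therefore form closed subsets of $\Omega$, so the type is constant on connected subsets of $\Omega$.

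Let $V$ be a plane that maximises $r_V$, and let $W$ be any plane with $r_W>36\delta$. Choose $\rho,\sigma\in K$ with $|\beta_V(\rho)|=r_V$ and $|\beta_W(\sigma)|=r_W$. Put $a=(\sigma\pm2\rho)/3$, with the sign chosen so that $\langle\beta_W(\sigma),\pm\beta_W(\rho)\rangle\ge0$. Then
$$|\beta_W(a)|\ge r_W/3>12\delta,\qquad |\beta_V(a)|\ge(2r_V-r_V)/3>12\delta.$$
By Lemma 13, the set $\{W':|\beta_{W'}(a)|>12\delta\}$ is connected. It contains $V$ and $W$, and lies in $\Omega$ because $|\beta_{W'}(a)|\le r_{W'}$. So $W$ has the same type as $V$.

*Step 2: if all these planes are central, then $K$ is nearly isotropic.*

Let $\|a\|\le1$, and let $W$ be spanned by two orthonormal eigenvectors of $a$. Let $G$ be a unitary that is the identity on $W^\perp$. We claim that
$$|h(GaG^*)-h(a)|\le5\sqrt\delta.\tag{6}$$
Write $a=c+\alpha x_0$ and $GaG^*=c+\alpha x_1$, with $c$ as in (4), $|\alpha|\le1$, and unit vectors $x_0,x_1\in S_W$. For unit $x\in S_W$, put $g(x)=h(c+\alpha x)$, and note that $\|c+\alpha x\|=\|a\|$.

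If $r_W\le36\delta$, then $|g(x_0)-g(x_1)|\le2r_W\le72\delta\le5\sqrt\delta$.

Otherwise $W$ is central, so all unit vectors are good. For unit $x,y$ at angle $\theta$, Equation (4) gives
$$g(x)\le h(c+\alpha\langle x,y\rangle x)+1-\cos\theta\le g(y)+\delta+\theta^2/2.$$
Join $x_0$ to $x_1$ in $N=\lceil\pi/\sqrt{2\delta}\rceil$ equal steps along a shortest arc. Then
$$|g(x_0)-g(x_1)|\le N\delta+\frac{\pi^2}{2N}\le\pi\sqrt{2\delta}+\delta\le5\sqrt\delta,$$
which proves (6).

Every unitary $U$ is a product $G_1\cdots G_m$ of $m\le n(n-1)/2$ unitaries, each acting on only two coordinates of a given orthonormal basis [10, Section 4.5.1]. Use an eigenbasis of $a$, and put $U_j=G_1\cdots G_j$ and $a_j=U_jaU_j^*$. Then $a_j$ is the conjugate of $a_{j-1}$ by $U_{j-1}G_jU_{j-1}^*$, which acts only on the span of two orthonormal eigenvectors of $a_{j-1}$. So (6) gives
$$|h(UaU^*)-h(a)|\le\tfrac52n^2\sqrt\delta.$$
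The convex hull of $\bigcup_UUKU^*$ is an isotropic credal set with upper prevision $\max_Uh(UaU^*)$. Hence $\operatorname{dist}(K)\le\frac52n^2\sqrt\delta$.

*Step 3: if none of these planes is central, then $K$ is nearly radial.*

Put $\eta=36\delta$ and $\epsilon=2n\sqrt\eta=12n\sqrt\delta$. For all planes $W$ and all $\rho,\sigma\in K$,
$$\langle\beta_W(\rho),\beta_W(\sigma)\rangle\ge-\eta|\beta_W(\rho)|.\tag{7}$$
This follows from Lemma 12 if $r_W>\eta$, and from the Cauchy–Schwarz inequality otherwise. In particular,
$$|\beta_W(\rho)|\le|\beta_W(\rho+\sigma)|+\eta.$$

Write $a^\circ$ for the traceless part of $a$. Fix $\rho\in K$ with maximal $\|\rho^\circ\|_2$. If $\rho^\circ=0$, then $K=\{\mathbf 1/n\}$ and we're done.

Otherwise, take any $\sigma\in K$. By Lemma 14 with $a=\rho+\sigma$ and $b=\rho$, the vector $\rho^\circ$ is within Hilbert–Schmidt distance $\epsilon$ of $\mathbb R(\rho^\circ+\sigma^\circ)$. The parallelogram spanned by $\rho^\circ$ and $\sigma^\circ$ therefore has area at most $\epsilon\|\rho^\circ+\sigma^\circ\|_2\le2\epsilon\|\rho^\circ\|_2$. Projecting $\sigma^\circ$ orthogonally onto $\mathbb R\rho^\circ$, we get
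$$\sigma^\circ=t\rho^\circ+w,\qquad |t|\le1,\qquad\|w\|_2\le2\epsilon.$$

Suppose that $t<0$. Let $s$ be the difference between the extreme eigenvalues of $\rho$, and let $W$ be spanned by corresponding eigenvectors. Then $|\beta_W(\rho)|=s$ and $|\beta_W(w)|\le\sqrt2\|w\|_2$. So (7) gives $|t|s\le\eta+2\sqrt2\epsilon\le3\epsilon$, where we used $\eta\le\epsilon/20$. Hence $\|t\rho^\circ\|_1\le n|t|s\le3n\epsilon$.

Put $t_\sigma=\max\{t,0\}$. Since $\|w\|_1\le2n\epsilon$, we find for either sign of $t$ that
$$\|\sigma-(\mathbf 1/n+t_\sigma\rho^\circ)\|_1\le5n\epsilon=60n^2\sqrt\delta.$$
The map $\sigma\mapsto t_\sigma$ is continuous and $t_\rho=1$, so its image is an interval $[t_0,1]\subseteq[0,1]$. The points $\mathbf 1/n+t_\sigma\rho^\circ$ thus form a radial set, and $\operatorname{dist}(K)\le60n^2\sqrt\delta$. ∎

**Lemma 12.** *Let $n\ge2$ and $\delta\ge\operatorname{loss}(K)$.*

1. *If $W$ is central, then $h(y)\ge r_W/4-3\delta$ for all unit $y\in S_W$.*
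2. *If $W$ isn't central, then $\langle z,z'\rangle\ge-4\delta|z|$ for all $z,z'\in T_W$.*

**Proof.** For the first statement, all unit vectors are good and $h\ge0$ on $S_W$. Start at a unit vector where $h$ equals $r_W$, and reach $y$ in four steps of angle at most $\pi/4$. By (5), each step from $x$ to $x'$ satisfies $h(x')\ge h(x)/\sqrt2-\delta$. So
$$h(y)\ge r_W/4-(1+2^{-1/2}+2^{-1}+2^{-3/2})\delta\ge r_W/4-3\delta.$$

For the second, let $\Gamma$ be the closed convex cone generated by $T_W$. All unit vectors in $\Gamma$ or $-\Gamma$ are good. By proper separation, some $w\in S_W$ has $\langle w,\cdot\rangle$ non-negative and not identically zero on $\Gamma$. The point $p$ of $\Gamma$ nearest to $w$ satisfies $\langle p,z\rangle\ge\langle w,z\rangle\ge0$ for all $z\in\Gamma$, so $p\ne0$. Then $\nu=p/|p|$ lies in $\Gamma$, and $h(-\nu)\le0$.

Take a non-zero $z\in T_W$, and put $x=z/|z|$. Let $x'\in\Gamma$ be the unit bisector of $x$ and $\nu$. Since $\langle x,\nu\rangle\ge0$, we have $\langle x,x'\rangle=\langle x',\nu\rangle\ge1/\sqrt2$. Two applications of (5) give $h(-x')\le\sqrt2\delta$, and then $h(-x)\le(2+\sqrt2)\delta$. So $\langle x,z'\rangle\ge-4\delta$ for all $z'\in T_W$. ∎

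**Lemma 13.** *For $a\in\mathscr H$ and $\theta>0$, the set of planes $\{W:|\beta_W(a)|>\theta\}$ is connected or empty.*

**Proof.** On the compact manifold of orthonormal pairs $(u,v)$, let $g(u,v)=a_{uu}-a_{vv}$. The set in question is the image of $O=\{g>\theta\}$ under taking spans. So it suffices to show that $O$, if non-empty, is connected.

Each component of $O$ is open, and the maximum of $g$ on its closure is attained in the component itself. So each component contains a local maximum $(u,v)$ of $g$.

The derivative of $g(\exp(itb)u,\exp(itb)v)$ at $t=0$ vanishes for all $b\in\mathscr H$. Hence $a$ commutes with $uu^*-vv^*$, and $u$ and $v$ are eigenvectors of $a$, with $a_{uu}>a_{vv}$. If $a_{uu}$ weren't the largest eigenvalue, a top eigenvector would be orthogonal to both $u$ and $v$, and rotating $u$ towards it would increase $g$. Likewise, $a_{vv}$ is the smallest eigenvalue.

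Every component of $O$ therefore meets the product of the unit spheres of the top and bottom eigenspaces. These spaces are complex, so the product is a connected subset of $O$. Hence there is only one component. ∎

**Lemma 14.** *Let $n\ge3$ and $0<\eta\le1$. Let $a,b\in\mathscr H$, with the spectrum of $a$ in $[0,2]$. If $|\beta_W(b)|\le|\beta_W(a)|+\eta$ for all planes $W$, then there are real $\alpha,\gamma$ with*
$$\|b-\alpha a-\gamma\mathbf 1\|_2\le2n\sqrt\eta.$$

**Proof.** Work in an orthonormal eigenbasis $u_1,\dots,u_n$ of $a$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Take $i<j<k$, and write $\lambda_j=p\lambda_i+(1-p)\lambda_k$ with $p\in[0,1]$.

For $q\in[0,1]$ and $|\omega|=1$, let $W$ be spanned by $u_j$ and $\sqrt q\,u_i+\omega\sqrt{1-q}\,u_k$. By (3), $|\beta_W(a)|\le2|q-p|$. Now apply (3) to $b$, choosing $\omega$ separately for each of its two terms. This gives
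$$2\sqrt q\,|b_{ij}|+2\sqrt{1-q}\,|b_{jk}|\le2|q-p|+\eta,\tag{8}$$
$$|qb_{ii}+(1-q)b_{kk}-b_{jj}|+2\sqrt{q(1-q)}\,|b_{ik}|\le2|q-p|+\eta.\tag{9}$$

Let $q$ be the point of $[\eta/2,1-\eta/2]$ nearest to $p$. The right-hand sides are then at most $2\eta$, and $4q(1-q)\ge\eta$. So $|b_{ij}|$, $|b_{jk}|$ and $|b_{ik}|$ are at most $2\sqrt\eta$. Since $n\ge3$, this covers all off-diagonal entries.

If $\lambda_1>\lambda_n$, choose $\alpha,\gamma$ so that $b_{jj}=\alpha\lambda_j+\gamma$ for $j=1$ and $j=n$. Equation (9) with $i=1$, $k=n$ and $q=p$ gives $|b_{jj}-\alpha\lambda_j-\gamma|\le\eta$ for the other $j$. If $\lambda_1=\lambda_n$, the same bound holds with $\alpha=0$ and $\gamma=b_{11}$, by the hypothesis for the plane spanned by $u_1$ and $u_j$.

All $n^2$ entries of $b-\alpha a-\gamma\mathbf 1$ thus have modulus at most $2\sqrt\eta$. ∎

**Proof of Theorem 7.** Proposition 5 gives 1⇒2, Theorem 6 gives 2⇒3, and 4⇒1 holds because $M_K$ is tame.

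For 3⇒4, we use Lemma 15 below. Let $f\sqsubseteq e$, and let $f(\rho)=e(\rho)$ with $\rho\in\operatorname{ri}K$. We must show that $f(K)\subseteq e(K)$. This is trivial if $K$ is a singleton. Otherwise $K$ contains a positive definite state, so $\rho$ is positive definite. Taking traces gives $\operatorname{Tr}(\rho(P_e-P_f))=0$, and therefore $P_e=P_f$.

If $K$ is radial and not a singleton, then $\rho\neq\mathbf 1/n$. So $K$ lies in the span of $\mathbf 1$ and $\rho$, on which $e$ and $f$ agree.

If $K$ is isotropic, add the kernel of $P_f$ to $f$ to get an exhaustive event $f'$. Since $f'$ is an average of unitary conjugations, $f'(K)\subseteq K$. Since $P_e=P_f$, we have $ef'=f$. So $f(K)=e(f'(K))\subseteq e(K)$. ∎

**Lemma 15.** *Let $n\ge2$. Suppose that $f(K)\subseteq e(K)$ for all events $f\sqsubseteq e$ that agree at some point of $\operatorname{ri}K$. Then $M_K$ obeys AGM.*

**Proof.** Let $f\sqsubseteq e$ be consistent with $\mathrm R(M_K|e)$.

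If $\overline P_K(P_e)=0$, then $-P_e$ and $-P_f$ lie in $A_K$. Both revisions are then given by the second case in the definition of $\mathrm R$, and (2) follows from $I_e\subseteq I_f$.

Otherwise $P_e\in D_K$, and (1) applies to $e$. If the range of $f$ missed $\operatorname{ri}e(K)$, proper separation would give some $a\in I_f$ with $e(a)\in D_K$, contradicting consistency. So $f(\rho)=e(\rho)$ for some $\rho\in\operatorname{ri}K$, and therefore $f(K)\subseteq e(K)$. Also $\operatorname{Tr}(\rho P_f)=\operatorname{Tr}(\rho P_e)>0$, so (1) applies to $f$. It remains to show that
$$e^{-1}C+I_f=f^{-1}C\quad\text{for }C=A_K\text{ and }C=D_K.$$

If $f(a)\in C$, then $a=f(a)+(a-f(a))\in e^{-1}C+I_f$, since $ef=f$.

Conversely, let $e(a)\in A_K$. Then $a$ has non-negative expectation on $e(K)\supseteq f(K)$, so $f(a)\in A_K$. If moreover $e(a)\in D_K$, then $\operatorname{Tr}(\rho f(a))=\operatorname{Tr}(\rho e(a))>0$, so $f(a)\in D_K$. Adding an element of $I_f$ to $a$ doesn't change $f(a)$. ∎

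**Proof of Proposition 8.** Fix a plane $W$ and a unit vector $x\in S_W$. Put $r=1/(2n)$ and $t=d/2\le r/2$. Let
$$K=\{\mathbf 1/n+tx+w:\ w\in\mathscr H,\ \operatorname{Tr}w=0,\ \|w\|_2\le r\}.$$
This is a credal set, with upper prevision $h(a)=\operatorname{Tr}(a)/n+t\operatorname{Tr}(xa)+r\|a^\circ\|_2$.

The operators $x$ and $-x$ are unitarily equivalent, and $h(x)-h(-x)=4t$. So $K$ has distance at least $2t$ from every isotropic set, with equality for $K-tx$.

On any radial set, some unit $y\in S_W$ has constant expectation, whereas $h(y)+h(-y)=2\sqrt2r$. So $K$ has distance at least $\sqrt2r>2t$ from every radial set. Hence $\operatorname{dist}(K)=2t=d$.

Now take exhaustive $f\sqsubseteq e$ and $\|a\|\le1$. Put $b=e(a)^\circ$ and $s=\|b-f(b)\|_2$. Then $f(a)^\circ=f(b)$ and $\|b\|_2\le\sqrt n$. By Pythagoras' theorem, $\|b\|_2-\|f(b)\|_2\ge s^2/(2\sqrt n)$. Therefore
$$h(f(a))-h(e(a))\le\sqrt2\,ts-\frac{rs^2}{2\sqrt n}\le\frac{t^2\sqrt n}{r}=\tfrac12n^{3/2}d^2.$$
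Replacing $a$ by $-a$ gives the bound on $\operatorname{loss}(K)$. ∎

**Proof of Proposition 9.** Let $K=[\rho_1,\rho_2]$, and let $L$ be the space of measurements with expectation zero throughout $K$. Let $L_+$ be the set of its lexicographically positive elements with respect to some basis. Put $D=D_K\cup L_+$ and $A=D\cup\{0\}$.

Since $\rho_1$ is positive definite, $D$ contains every non-zero positive semidefinite operator. As also $D_K+L\subseteq D_K$, the pair $M=(A,D)$ is an AD-model with credal set $K$, and (1) applies to all events.

Let $f\sqsubseteq e$ with $f\ne e$, and let $N$ be the intersection of $I_f$ with the range of $e$. We show that $N$ meets $D$.

If $P_f\neq P_e$, then $P_e-P_f\in N\cap D$. Otherwise, two non-zero subspaces of $f$ lie in one subspace of $e$. The off-diagonal blocks between them lie in $N$, so $\dim N\ge2$. Then some non-zero $a\in N$ has $\operatorname{Tr}(\rho_1a)=0$, and $a$ or $-a$ lies in $D$.

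So $f$ is inconsistent with $\mathrm R(M|e)$. Condition (2) therefore only concerns $f=e$, where it is trivial. ∎

### A.3. For Section 6

**Proof of Proposition 10.** Take $W=\mathbb C^2$, so that $T=T_W$ is the set of Bloch vectors.

For necessity, Proposition 5 lets us take $\delta=0$. By (4) with $c=0$, the orthogonal projection onto $\mathbb Rx$ maps $T$ into itself for every good $x$. Also, $h(x)\le h(y)+\theta^2/2$ when $x$ is good and the unit vector $y$ is at angle $\theta$ from it. By subdivision, $h$ is constant along great-circle arcs of good vectors.

If $W$ is central, then $h$ is constant on the unit sphere, and $T$ is a centred ball.

Otherwise, by Lemma 12, all inner products in the closed cone $\Gamma$ generated by $T$ are non-negative. The numbers $r_1=h(x)$ and $r_0=-h(-x)\ge0$ don't depend on the unit vector $x\in\Gamma$. The projection property gives $T\cap\mathbb Rx=[r_0,r_1]x$, so
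$$T=\{z\in\Gamma:r_0\le|z|\le r_1\}.$$
Convexity forces $r_0=0$ unless $\Gamma$ is a ray.

For sufficiency, the proof of 3⇒4 in Theorem 7 doesn't use $n\ge3$, and covers the first two types. For the third, we may assume $T\ne\{0\}$, and we use Lemma 15. Let $f\sqsubseteq e$ agree at $\rho\in\operatorname{ri}K$. Since $\mathbf 1/2\in K$, we get $P_e=P_f$ as before. So either $f=e$, or $e$ is the unit event and $f$ is given by a basis. In the latter case, $f$ projects Bloch vectors onto the line through the non-zero vector $\beta_W(\rho)\in T$. This projection maps $T$ into itself, because inner products in $T$ are non-negative. ∎

### A.4. For Section 7

**Proof of Theorem 11.** For an open model with credal set $K$, strict separation shows that $e$ is consistent with it if and only if $K$ meets the range of $e$.

For necessity, BR4 gives $\underline P_K\le\underline P_K\circ e$, and so $e(K)\subseteq K$, for every consistent exhaustive $e$. Let $\rho_0$ be the unique point of $K$ with least Hilbert–Schmidt norm. Orthogonal projections don't increase this norm, so every such $e$ fixes $\rho_0$.

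If $v$ is an eigenvector of some $\rho\in K$, then $\{\mathbb Cv,v^\perp\}$ is consistent, so $v$ is an eigenvector of $\rho_0$. Each eigenspace of $\rho$ therefore lies in one of the eigenspaces $X_1,\dots,X_m$ of $\rho_0$. This gives the first condition.

Next, take $\rho\in K$ and a block-diagonal $b\in\mathscr H$. Put $U_t=\exp(itb)$ and $\rho(t)=U_t\rho U_t^*$. Let $e_t$ be the event given by the image under $U_t$ of a fixed orthonormal eigenbasis of $\rho$. It fixes $\rho_0$, so $e_t(K)\subseteq K$. It also fixes $\rho(t)$ and annihilates $i[b,\rho(t)]$. Hence, uniformly in $t$,
$$e_{t+s}(\rho(t))=\rho(t+s)+O(s^2).$$
The Hilbert–Schmidt distance from $\rho(t)$ to $K$ thus grows by at most $O(s^2)$ in a step of length $s$. Taking $N$ steps of length $1/N$ and letting $N\to\infty$ gives $\rho(1)\in K$. Every block-diagonal unitary has the form $U_1$, so the second condition follows.

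For sufficiency, take the open model with $A=A_K$. A consistent exhaustive $e$ fixes some $\rho\in K$, so its projectors $P_k$ commute with $\rho$. By the first condition, the projectors onto the $X_i$ are spectral projectors of $\rho$. So the unitaries $\sum_k\pm P_k$ are block diagonal, and the second condition gives $e(K)\subseteq K$. Hence $e(A)\subseteq A$ and $e(D)\subseteq D$. By (1), this means that $\mathrm E(M|e)\subseteq\mathrm R(M|e)$, which is BR4. ∎
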